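# TIMESCALES OF A UNIFORMLY RANDOM MARKOV CHAIN WITH GIVEN MARGINS: THE RANK LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A timescale found in a transition graph is called significant when a random chain with the same margins lacks it. Which timescales does the random chain have? We answer this for flow matrices drawn uniformly with prescribed row and column sums, with the diagonal either fixed or randomized, for arbitrary positive margins on $n\ge4$ states. With probability $1-\delta$, the Dirichlet form agrees, up to a factor depending only on $\delta$, with an explicit sum of $n-1$ squares obtained by ranking the states. This *rank law* gives a closed formula, up to constants, for the spectral gap of the symmetrized chain. It also gives the relaxation time of the chain itself when the diagonal is randomized or the holding probabilities are bounded below. With a fixed common holding probability $\beta$, the inverse gap is bounded for comparable margins, but can be of order $n$ in general. Among power laws $k^{-s}$ with $0\le s\le3/2$, it diverges only at Zipf's law $s=1$. There we find the exact asymptotics $1-\lambda_q\sim(1-\beta)\pi^4q^2/(8\log^2n)$ for each fixed $q$. We also construct chains whose metastable blocks are hidden at every lag by calibration against the uniform null. The main tool is a comparison with independent exponential variables that needs no regularity of the margins.

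## 1 INTRODUCTION

Clustering a transition graph at lag $k$ returns a partition whether or not the dynamics has a timescale there. Anonymous (2027) proposes to tell the two cases apart with a *matched null*: keep the margins and the diagonal of the stationary flow matrix, randomize the rest, and report only structure that the random chains lack. Reading the result as a list of timescales presumes that the null mixes quickly. That paper observes fast mixing in its experiments and leaves the spectral gap of the null open (its Remark 3 and limitation (iii)). Which timescales do margins and dwell produce on their own?

The canonical randomization is the uniform one. It has maximal entropy, and it is the stationary law of the usual sampler by $2\times2$ swaps. The question then becomes a basic one: how fast does a uniformly random Markov chain with a given stationary distribution mix? For the uniform stationary distribution it mixes in two steps (Chatterjee et al., 2010). Uneven margins behave differently. Volume favours giving flow to the many entries between light states, so heavy states are left to exchange flow among themselves. We determine the size of this effect for all margins. Our contributions:

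**(1) An exponential envelope.** The joint upper tails of the entries are bounded by those of independent exponentials with rates $a_i+a_j$, with no prefactor. On any rectangle, the relative errors in the means sum to less than its number of rows plus columns (Lemma 1).

**(2) The rank law.** With probability $1-\delta$, the Dirichlet form is equivalent to an explicit form, which also bounds the non-reversible part of the chain (Theorem 1). This gives the symmetrized gap, and hence a necessary and sufficient condition for it to be bounded below (Theorem 2).

**(3) Zipf's law is critical.** At Zipf margins with constant dwell, the slow eigenvalues are those of a reflected Brownian motion in the logarithm of the rank. We identify the constant (Theorem 3).

**(4) A failure of calibration.** There are nearly uncoupled chains with arbitrarily large scale separation whose structural entropy spectrum, calibrated against the uniform null, stays below $0.01$ bits at every lag (Proposition 1).

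## 2 RELATED WORK

**Random Markov chains.** Chatterjee et al. (2010) is the closest earlier work. They prove exponential limits for the entries of uniform doubly stochastic matrices, find the mixing time, and also consider entries under non-constant margins. Bordenave et al. (2012) and Nguyen (2014) prove circular laws in models whose stationary distribution is nearly or exactly uniform. We know of no earlier determination of the gap for general margins.

**Tables with given margins.** Diaconis and Efron (1985) proposed the uniform law as a reference distribution. Barvinok (2010) and Barvinok and Hartigan (2010) represent it as a family of independent geometric or exponential variables conditioned on the margins. The form $1/(a_i+b_j)$ of the mean table comes from that work. Dittmer et al. (2020) prove condensation on heavy rows and columns for integer tables with two-valued margins. Lyu and Mukherjee (2024) give a general comparison for "tame" margins. These comparisons pay for the probability of the conditioning event. We take the rates from the gradient of the true volume instead, and control the means with the cone-volume inequality of Henk and Linke (2014).

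**Hardy and Hilbert inequalities.** The step from the rank law to the gap uses the discrete form of Muckenhoupt's criterion (Miclo, 1999). The $\log^{-2}n$ scale at Zipf's law parallels the asymptotics of the finite Hilbert matrix (de Bruijn and Wilf, 1962).

## 3 THE RANK LAW

### 3.1 Setup

Let $n\ge4$ and let $\nu$ be a positive probability vector. We reserve $\pi$ for $3.14\ldots$ Norms and adjoints refer to $L^2(\nu)$, and $\Pi=\mathbf 1\nu^\top$. The letters $c,C$ and the relation $\asymp$ involve only absolute constants unless a subscript says otherwise.

**Definition 1** (uniform nulls). *The* matched model *is specified by exit masses $0<d_i\le\nu_i$ and has index set $\mathcal I=\{(i,j):i\ne j\}$. The* free model *has $d=\nu$ and $\mathcal I=[n]^2$. In both, $X$ is uniform on the polytope of nonnegative matrices supported on $\mathcal I$ with row and column sums $d$, and*
$$P=\operatorname{diag}(\nu)^{-1}\big(X+\operatorname{diag}(\nu-d)\big).$$

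The free model is the uniform law on all chains with stationary distribution $\nu$. The matched model fixes the holding probabilities $1-d_i/\nu_i$.

We rank the states so that $d_1\ge\dots\ge d_n$. The matched polytope is nonempty exactly when $d_1\le d_2+\dots+d_n$. At equality it is a single star, so we assume strict inequality. In both models the polytope then contains a matrix that is positive on $\mathcal I$. Put
$$\mathcal B(g,f)=\langle g,(I-P)f\rangle=\sum_{i,j}X_{ij}g_i(f_i-f_j),\qquad \mathcal E(f)=\mathcal B(f,f)=\tfrac12\sum_{i,j}X_{ij}(f_i-f_j)^2 .$$
Let $0=\gamma_0<\gamma_1\le\cdots$ be the eigenvalues of $I-(P+P^*)/2$, and let $t_{\rm rel}=\min\{k:\|P^k-\Pi\|\le\frac12\}$.

**Definition 2** (rank form). *In the matched model, let $m$ be the least index with $d_2+\dots+d_m\ge d_1$. In the free model, let $m=1$. With the unweighted averages $\bar f_k=(f_1+\dots+f_k)/k$, set*
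$$\mathcal R_m(f)=\sum_{j=2}^m d_j(f_j-f_1)^2+\sum_{j>m}d_j(f_j-\bar f_{j-1})^2 .$$

Each state is thus tied to the average of the states ranked above it. The first sum appears because, when the diagonal is fixed, the heaviest state must send its flow elsewhere.

### 3.2 Exact structure of the null

Write $M=\mathbb EX$ and $X_{i,>k}=\sum_{j>k}X_{ij}$.

**Lemma 1** (exponential envelope). *There are reals $a_1\le\dots\le a_n$ such that, with $p_{ij}=a_i+a_j$:*

*(i) $p_e=\lim_{\varepsilon\downarrow0}\Pr(X_e<\varepsilon)/\varepsilon\ge0$ for every $e\in\mathcal I$.*

*(ii) $\Pr(X_e\ge t_e\text{ for all }e)\le\exp(-\sum_ep_et_e)$ for every $t\in\mathbb R_{\ge0}^{\mathcal I}$.*

*(iii) The deficits $\ell_e=1-p_eM_e$ lie in $[0,1]$, and $\sum_{e\in\mathcal I\cap(S\times S')}\ell_e\le|S|+|S'|-1$ for all nonempty $S,S'\subset[n]$.*

*Proof.* Let $A$ map a matrix supported on $\mathcal I$ to its margins. Let $V(z)$ be the volume of $\{x\ge0:Ax=z\}$, and put $z_0=(d,d)$. By Brunn–Minkowski, $\log V$ is concave on the range of $A$, and it is finite near $z_0$. Translation gives
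$$\Pr(X\ge t)=V(z_0-At)/V(z_0).\tag{1}$$

Since $n\ge4$, every entry $e$ lies in two $2\times2$ rectangles inside $\mathcal I$ that share only $e$. So the coordinates are nonzero and pairwise non-proportional on $\ker A$. The polyhedron obtained by dropping the constraint $x_e\ge0$ therefore has no facet parallel to $\{x_e=0\}$. Its sections at fixed $x_e$ are bounded, and their volume is continuous in $x_e$.

Hence $\log V$ has a two-sided derivative at $z_0$ in each direction $A\mathbf 1_e$, equal to the limit in (i). These directions span the range of $A$, so the concave function $\log V$ is differentiable at $z_0$. The limits thus have the form $a_i+a_j'$. The law of $X$ is invariant under transposition, so we may take $a'=a$. The tangent inequality for $\log V$, with (1), gives (ii).

The function $d\mapsto\log V(d,d)$ is concave and symmetric, with gradient $2a$. The tangent inequality at the vector with $d_i,d_j$ exchanged shows that $d_i>d_j$ implies $a_i\le a_j$. By symmetry, $d_i=d_j$ implies $a_i=a_j$.

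For (iii), integrating (ii) gives $p_eM_e\le1$. Henk and Linke (2014) prove the following for an $N$-dimensional polytope and any subspace $U'$: the cones from the centroid over the facets with normals in $U'$ fill at most a fraction $\dim U'/N$ of the volume. Here the centroid is $M$, and the cone over $\{x_e=0\}$ fills the fraction $p_eM_e/N$. These fractions sum to one.

Let $B=\mathcal I\cap(S\times S')$, and let $U$ consist of the elements of $\ker A$ supported on $B$. The normals of entries outside $B$ lie in $U^\perp$. Therefore
$$\sum_{e\in B}p_eM_e\ge\dim U\ge|B|-(|S|+|S'|-1).\qquad\square$$

Note that $a_j\ge0$ for $j\ge2$, and that $a_1\ge0$ in the free model. Let $\xi_e$ be independent exponentials with rates $p_e$, for any set of entries with $p_e>0$. Writing $\phi(x)=\phi(0)+\int_0^\infty\phi'(t)\mathbf 1_{x\ge t}\,dt$, part (ii) gives
$$\mathbb E\prod_e\phi_e(X_e)\le\prod_e\mathbb E\phi_e(\xi_e)\quad\text{for smooth, nonnegative, nondecreasing }\phi_e.\tag{2}$$

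**Lemma 2** (rates from margins). *For $10\le k\le n$, we have $a_k>0$ and $k/a_k+\sum_{j>k}1/a_j\le Cd_k$.*

**Lemma 3** (little flow reaches low ranks). *Let $u=C\log(2/\delta)$. With probability at least $1-\delta$, both $X$ and $X^\top$ satisfy*
$$X_{i,>k}\le ud_k,\qquad\min\{d_i-X_{1i},\ X_{1,>k}\}\le ud_k\qquad(2\le i\le k\le n).$$
*In the free model the first bound also holds for $i=1$ and all $k\ge1$.*

Define the overlap $O_{ij}=\sum_l\min(X_{il},X_{jl})$, adding $X_{ij}+X_{ji}$ in the matched model.

**Lemma 4** (nearby ranks overlap). *With probability at least $1-\delta$, $O_{ij}\ge c\delta^2d_j$ for all $j/4\le i<j\le n$.*

(Proofs in Appendix A.)

### 3.3 Main theorem: the timescales of the null

**Theorem 1** (rank law). *In either model, let $\delta\in(0,1)$ and $K=C\delta^{-3}$. With probability at least $1-\delta$, for all $f,g\in\mathbb R^n$,*
$$\mathcal E(f)\ge K^{-1}\mathcal R_m(f),\qquad|\mathcal B(g,f)|\le K\sqrt{\mathcal R_m(g)\,\mathcal R_m(f)} .$$
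*In particular, every $\gamma_q$ is within a factor $K$ of the corresponding eigenvalue of $\mathcal R_m$ on $L^2(\nu)$.*

Write $\nu[a,b]=\nu_a+\dots+\nu_b$, and define
$$D=\max_{j\ge2}\frac{\nu_j(1-\nu_j)}{d_j},\qquad \tau_*=D+\max_{2\le a<b\le n}\nu[1,a]\,\nu[b,n]\sum_{k=a}^{b-1}\frac1{\max(k,m)^2\,d_k}.\tag{3}$$
The term $D$ is the timescale of dwell in a single state. The second term is created by the margins.

**Theorem 2** (gap and relaxation time). *In either model, with probability at least $1-\delta$:*

*(i) $1/\gamma_1\asymp_\delta\tau_*$.*

*(ii) $t_{\rm rel}\ge c_\delta\tau_*$. In the free model, $t_{\rm rel}\le C_\delta\tau_*$. In the matched model with all holding probabilities at least $\beta>0$, $t_{\rm rel}\le C_\delta\tau_*/\beta$.*

*(iii) $1/\gamma_q\le C_\delta D$ for every $q>\log_2n$.*

(Proofs in Appendix A.)

**Remark 1.** Along any sequence of margins, $1/\gamma_1$ is bounded in probability if and only if $\tau_*$ is bounded. This can be checked before any null is drawn. By (iii), the margins create at most $\log_2n$ symmetrized timescales beyond dwell.

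## 4 CONSEQUENCES

In Sections 4.1 and 4.2, $d=(1-\beta)\nu$. Here $\beta\in[0,1)$ is a common holding probability in the matched model, and $\beta=0$ in the free model.

### 4.1 Even margins, two levels and power laws

**Corollary 1.** *Put $\tau'=(1-\beta)\tau_*$.*

*(a) Always $\tau'\le\min\{3\nu_1/\nu_n,\ n\}$.*

*(b) Suppose $N$ states share half the mass equally and the others share the rest equally, with $2\le N\le n/4$. Then $\tau'\asymp n/N$.*

*(c) If $\nu_k\propto k^{-s}$ with $0\le s\le3/2$ and $n\ge12$, then $\tau'\asymp\min\{\log n,\ 1/|s-1|\}^2$.*

*Proof.* (a) Use $\nu[1,a]\le a\nu_1$ and $\sum_{k\ge a}k^{-2}\le2/a$ for the first bound. Use $\nu[b,n]\le n\nu_k$ for $k<b$ for the second.

(b) Here $m\le2$. Take $a=N+1$ and $b=2N+1$ in (3), and use (a) for the upper bound.

(c) Here $m\le11$ and $(1-\beta)D\asymp1$. Put $w=\min\{\log n,1/|s-1|\}\ge1$ and $Z=\sum_kk^{-s}$. The second term of $\tau'$ is of the order of
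$$\max_{a<b}\ Z^{-1}\Big(\sum_{k\le a}k^{-s}\Big)\Big(\sum_{k\ge b}k^{-s}\Big)\Big(\sum_{a\le k<b}k^{s-2}\Big).$$
For $s\le1$ the three sums are at most $Cwa^{1-s}$, $Z$ and $Cwa^{s-1}$. For $s\ge1$ they are at most $Z$, $Cwb^{1-s}$ and $Cwb^{s-1}$. For large $w$, these bounds are attained up to constants at $(a,b)\approx(ne^{-w/2},ne^{-w/4})$ and $(e^{w/4},e^{w/2})$ respectively. For bounded $w$, the term $D$ suffices. $\square$

Part (a) proves the expected fast mixing for comparable margins. Part (b) shows that it can fail by a factor of order $n$.

### 4.2 The exact slow spectrum at Zipf's law

**Theorem 3** (Zipf spectrum). *In either model, let $\nu_k\propto1/k$ and fix $\beta$. List the eigenvalues $1=\lambda_0,\lambda_1,\dots$ of $P$ by increasing distance from $1$. For each fixed $q\ge1$, as $n\to\infty$, $\lambda_q$ is real with probability tending to one, and*
$$(1-\lambda_q)\log^2n\ \longrightarrow\ (1-\beta)\,\frac{\pi^4q^2}{8}\quad\text{in probability.}$$

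(Proof in Appendix B.)

So Zipf frequencies alone give the null a whole family of diverging implied timescales, $-1/\log\lambda_q\sim8\log^2n/((1-\beta)\pi^4q^2)$.

### 4.3 Calibration can hide a metastable partition

For a partition $\mathcal C$, let $V_a$ be the mass of module $a$. Let $F_{aa}(k)$ be the stationary probability of being in $a$ at both times $0$ and $k$. In the notation of Anonymous (2027), with no teleport added,
$$\mathrm{SI}^*(k)=\max_{\mathcal C}\sum_aF_{aa}(k)\log_2\frac1{V_a},\qquad\Delta\mathrm{SE}(k)=\mathrm{SI}^*(k)-\mathbb E\,\mathrm{SI}^*_{\rm null}(k).$$
That paper reports a lag only if $\Delta\mathrm{SE}(k)\ge0.1$.

**Proposition 1** (masking). *Fix $r\ge3$. Let $R$ have $r$ blocks of mass $1/r$, where block $b$ consists of $N^b$ states of equal mass. Let $\Pi_R$ resample within the current block. Use the uniform matched null, and let $N$ be large.*

*(i) The chain $(1-N^{-1/2})\Pi_R+N^{-1/2}\Pi$ has $\Delta\mathrm{SE}(k)<0.01$ for every $k\ge1$.*

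*(ii) The independent chain $\Pi$ has $\Delta\mathrm{SE}(k)\le0.54-\log_2r$ for $1\le k\le\sqrt N$.*

*Proof.* In both cases $d$ is constant on blocks and decreases from block to block, so $a_1=a_2\ge0$. Let $j=N+\dots+N^b$ with $b<r$. By Lemmas 1 and 2, the mean null flow out of the first $j$ states is at most
$$j\sum_{l>j}1/a_l\le Cjd_{j+1}\le C/(rN).$$
The mean total flow between blocks is therefore at most $C/N$. Using the partition $R$, we get $\mathbb E\,\mathrm{SI}^*_{\rm null}(k)\ge(1-Ck/N)\log_2r$.

A uniformly random 3-colouring has $\mathbb E\sum_aF_{aa}(k)\ge\frac13$, and its volumes tend to $\frac13$ in probability. Hence also $\mathrm{SI}^*_{\rm null}(k)\ge\frac13\log_23-o(1)>0.528$, uniformly in $k$ and in the null chain.

On $\Pi$, every partition scores at most $\max_vv\log_2(1/v)<0.531$. On $\Pi_R$, it scores at most $\sum_{a,b}rV_{a\cap b}^2\log_2(1/V_{a\cap b})\le\log_2r$, because $v\log_2(1/v)$ increases on $[0,1/r]$. This proves (ii).

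The score is linear in the operator, so in (i) we have $\mathrm{SI}^*(k)\le\theta\log_2r+0.531(1-\theta)$ with $\theta=(1-N^{-1/2})^k$. Use the first null bound for $k\le N^{3/4}$ and the second for $k>N^{3/4}$. $\square$

## 5 LIMITATIONS

(i) All results concern the uniform law on real flow matrices. Anonymous (2027) does not specify the law of its randomization, and other laws, such as shuffling observed transitions, may behave differently. We make no claim about its experimental verdicts. (ii) The constants in Theorems 1 and 2 are not optimized. (iii) For general margins we control the symmetrized spectrum and the norm decay of $P^k$. We locate individual eigenvalues of $P$ only at Zipf's law, and without a rate of convergence. (iv) We do not determine total variation mixing times.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Each result is proved in the text or the appendices, from standard facts and the cited results stated where they are used.

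## AI USE STATEMENT

An AI system derived the results and wrote the text. The proofs have not been machine-checked.

## A DEFERRED PROOFS

We use three standard facts about log-concave laws.

- Marginals and independent sums of log-concave variables are log-concave.
- A nonnegative log-concave variable $\xi$ satisfies $\mathbb E\xi^q\le q!(\mathbb E\xi)^q$, and its density at $0$ is at most $1/\mathbb E\xi$.
- A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at its mean (Lovász and Vempala, 2007).

### A.1 Two rows

Fix $i<j$ and condition on all other rows. In the matched model this fixes $X_{ij}$ and $X_{ji}$, and the *free columns* are those $l\ne i,j$. In the free model all columns are free. On free columns, $b_l=X_{il}+X_{jl}$ is fixed.

The row totals over free columns are $t_i=d_i-X_{ij}$ and $t_j=d_j-X_{ji}$ in the matched model, and $t_i=d_i$, $t_j=d_j$ in the free model. The row with the smaller total $t$ is uniform on the slice
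$$\Big\{x:\ 0\le x_l\le b_l,\ \sum_lx_l=t\Big\},\qquad 0<t\le\tfrac12\sum_lb_l .$$
There are at least two free columns, and almost surely all $b_l>0$.

**Lemma 5** (slices of a box). *Let $x$ be uniform on such a slice, and put $O=\sum_l\min(x_l,b_l-x_l)$. Then $\Pr(x_l\le b_l/2)\ge\frac12$ for every $l$. Moreover, for any index $l_0$ and $0<\varepsilon<1/64$,*
$$\Pr(O\le\varepsilon t)\le C\sqrt\varepsilon\ t^{-4}\max_{l\ne l_0}(\mathbb Ex_l)^4 .$$

*Proof.* A sum of independent uniform variables has a symmetric unimodal density. So the density of $x_l$ is the restriction to $[0,b_l]$ of a function that is symmetric and unimodal about $t-\frac12\sum_{l'\ne l}b_{l'}$. This point is at most $b_l/2$, which proves the first claim.

Relabel so that $b_1\ge b_2\ge\cdots$. Take independent $\xi_l$ with densities proportional to $e^{-\theta x}$ on $[0,b_l]$. Choose $\theta\ge0$ so that their means $\mu_l$ sum to $t$. Then $x$ is $\xi$ conditioned on $\sum\xi_l=t$. We have $\mu_1\ge\mu_2\ge\cdots$ and $\mu_l\le b_l/2$. The density of $\xi_l$ is at most $1/\mu_l$, and its variance is of order $\mu_l^2$.

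Put $\rho=t/\mu_2$ and $\sigma^2=\sum\mu_l^2\le\mu_1t$. The density of $\sum\xi_l$ at $t$ is at least $c/\sigma$, and the density of $\sum_{l\ne2}\xi_l$ is at most $C/\sigma$. Consequently:

(a) the density of $x_2$ is at most $C/\mu_2$;

(b) the law of $(x_l)_{l\ge2}$ has density at most $C\sigma/\mu_1\le C\sqrt\rho$ relative to the law of $(\xi_l)_{l\ge2}$.

By (a), $\Pr(O\le\varepsilon t)\le C\varepsilon\rho$. We obtain a second bound by considering two cases.

Suppose $\sum_{l\ge2}\mu_l\ge t/4$. Each $\min(\xi_l,b_l-\xi_l)$ is at least $\mu_l/4$ with probability at least $\frac12$. By Hoeffding's inequality, their sum over $l\ge2$ is at least $t/64$, except with probability $e^{-c\rho}$.

Otherwise $\mu_1>3t/4$, so $b_1\ge3t/2$. For $l\ge2$, the moment bounds give $\mathbb Ee^{\xi_l/(4\mu_2)}\le e^{\mu_l/(3\mu_2)}$. Thus $\sum_{l\ge2}\xi_l\le t/2$, except with probability $e^{-\rho/24}$. On the slice, this event forces $t/2\le x_1\le t$, and so $O\ge t/2$.

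In either case, (b) gives $\Pr(O<t/64)\le C\sqrt\rho\,e^{-c\rho}$. The geometric mean of the two bounds is at most $C\sqrt\varepsilon\rho^{-4}$.

Finally, (a) gives $\mathbb Ex_2\ge c\mu_2$. Given $x_1+x_2=w$, the variable $x_1$ is uniform on $[(w-b_2)_+,\min(w,b_1)]$, whose midpoint is at least $w/2$. So $\mathbb Ex_1\ge\mathbb Ex_2\ge c\mu_2$, and one of these two indices differs from $l_0$. $\square$

### A.2 Proofs of Lemmas 2–4

*Proof of Lemma 2.* Let $S\subset\{2,\dots,j-1\}$ have size $s\ge8$. We claim that
$$a_j\sum_{l\in S}M_{jl}\ge cs.\tag{4}$$
Apply Section A.1 to rows $1$ and $j$. We have $\Pr(t_j\le t_1)\ge\frac12$, since $\Pr(X_{1j}\le X_{j1})\ge\frac12$ by transposition symmetry. Lemma 5 then gives $\Pr(X_{jl}\le X_{1l})\ge\frac14$ for $l\in S$.

Let $N$ count the $l\in S$ with $X_{jl}\le X_{1l}$. For distinct $l,l'\in S$, let $A_{ll'}=\{X_{jl}\le X_{1l'}\}$. Any two counted columns satisfy this in at least one order. Hence
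$$\sum_{l\ne l'}\Pr(A_{ll'})\ge\mathbb E\binom N2\ge s^2/64.$$

Condition on the line through $X$ given by the swap on rows $1,j$ and columns $l,l'$. The event $A_{ll'}$ and the sum $X_{jl}+X_{jl'}$ are constant along this line. On $A_{ll'}$, the entry $X_{jl}$ is uniform on an interval that starts at $0$ and has length at most $X_{jl}+X_{jl'}$. By Lemma 1(i) and Fatou's lemma,
$$2a_j\ge p_{jl}\ge\mathbb E\frac{\mathbf 1_{A_{ll'}}}{X_{jl}+X_{jl'}} .$$
Sum over $l\ne l'$ and apply Cauchy–Schwarz. This gives $2a_js^2\ge(s^2/64)^2/(2s\sum_{l\in S}M_{jl})$, which is (4).

Taking $j=k$ and $S=\{2,\dots,k-1\}$ yields $a_k\ge ck/d_k$. Taking $S=\{k+1,\dots,k+8\}$ and summing over $j>k+8$ yields $\sum_{j>k+8}1/a_j\le Cd_k$. Each of the remaining terms is at most $1/a_k$. $\square$

*Proof of Lemma 3.* Fix $2\le i\le k$ with $k\ge10$. Call a sum of entries *light* if their rates satisfy $\max1/p_e\le C_1d_k/k$ and $\sum1/p_e\le C_1d_k$. Lemma 2 gives the following, for a suitable absolute $C_1$.

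- The sum $X_{i,>k}$ is light, since $a_i\ge0$.
- If $a_1\ge-a_k/2$, then $X_{1,>k}$ is light. This always holds in the free model.
- If $a_1<-a_k/2$, then $a_i\ge-a_1>a_k/2$. So $p_{li}\ge\max(a_k/2,a_l)$ for $l\ge2$, and the column sum $d_i-X_{1i}=\sum_{l\ge2}X_{li}$ is light.

For a light sum $\Sigma$ and $\theta=k/(2C_1d_k)$, inequality (2) gives
$$\mathbb Ee^{\theta\Sigma}\le\prod_e(1-\theta/p_e)^{-1}\le e^k.$$
Thus $\Pr(\Sigma>ud_k)\le\exp(k-uk/(2C_1))$. Take a union bound over $i\le k$, over $k$, and over $X$ and $X^\top$. For $k<10$, use $X_{i,>k}\le10d_k+X_{i,>10}$, valid for every $i$, and enlarge $u$. $\square$

*Proof of Lemma 4.* For $l\ge2$ we have $M_{il}\le Cd_i/i$. This follows from Lemmas 1 and 2 when $i\ge10$, and is trivial otherwise. Hence
$$\sum_{l\ge2}\mathbb EX_{il}^4\le24\sum_{l\ge2}M_{il}^4\le Cd_i^4/i^3.\tag{5}$$

Fix $j/4\le i<j$ and $\varepsilon<1/128$, and condition as in Section A.1. In the matched model we may assume $X_{ij},X_{ji}\le d_j/2$, since otherwise $O_{ij}>\varepsilon d_j$. In both models we then have $t\ge d_j/2$, and the row with the smaller total has margin at most $2d_j$.

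Apply Lemma 5, omitting column $1$ from the maximum. Conditional Jensen and (5) give $\Pr(O_{ij}\le\varepsilon d_j)\le C\sqrt\varepsilon\,j^{-3}$. The sum over all pairs is at most $C\sqrt\varepsilon$. Take $\varepsilon=c\delta^2$. $\square$

### A.3 Two deterministic comparisons

Put $\nabla_1f=0$ and $\nabla_kf=f_k-\bar f_{k-1}$, so that $\mathcal R_1(f)=\sum_kd_k(\nabla_kf)^2$. We use the Helmert identities
$$\bar f_k-\bar f_{k-1}=\frac{\nabla_kf}k,\qquad\sum_{j\le k}(f_j-\bar f_k)^2=\sum_{j\le k}\frac{j-1}j(\nabla_jf)^2.\tag{6}$$

**Lemma 6** (lower comparison). $\displaystyle\mathcal R_1(f)\le C\sum_{j/4\le i<j}\frac{d_j}j(f_i-f_j)^2$.

*Proof.* Both sides are linear in the nonincreasing vector $d$. So it suffices to take $d=\mathbf 1_{[k]}$ with $k\ge2$. Call the sum on the right $\mathcal N$. By (6), it is enough to bound $\sum_{j\le k}(f_j-\bar f_k)^2$ by $C\mathcal N$.

Partition $[k]$ into the sets $B_r=\mathbb Z\cap(k2^{-r-1},k2^{-r}]$, for $0\le r\le\log_2k$. Then $|B_r|\asymp k2^{-r}$. Let $m_r$ be the mean of $f$ on $B_r$. Every pair in $B_r\cup B_{r+1}$ occurs in $\mathcal N$ with weight at least $2^r/k$, and each pair lies in at most two such unions. Therefore
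$$\sum_r\sum_{j\in B_r}(f_j-m_r)^2+\sum_rk2^{-r}(m_{r+1}-m_r)^2\le C\mathcal N .$$
Cauchy–Schwarz gives $(m_r-m_0)^2\le C\sum_{b<r}2^{(r-b)/2}(m_{b+1}-m_b)^2$. Multiplying by $|B_r|$ and summing, we conclude that $\sum_{j\le k}(f_j-m_0)^2\le C\mathcal N$. $\square$

Call a nonnegative matrix $Y$ *$u$-local* if
$$\sum_{i<j}(Y_{ij}+Y_{ji})\le ud_j\ \text{ for all }j,\qquad\sum_{j>k}(Y_{ij}+Y_{ji})\le ud_k\ \text{ for all }i\le k .$$
Call a matrix a *circulation* if each row sum equals the corresponding column sum.

**Lemma 7** (upper comparison). *If $Y$ is $u$-local, then $\sum Y_{ij}(f_i-f_j)^2\le24u\mathcal R_1(f)$. If $Y$ is also a circulation, then*
$$\Big|\sum Y_{ij}g_i(f_i-f_j)\Big|\le24u\sqrt{\mathcal R_1(g)\mathcal R_1(f)}.$$

*Proof.* Form a tree with a spine $v_1,\dots,v_{n-1}$. State $1$ is $v_1$, and each state $j\ge2$ is a leaf attached to $v_{j-1}$. Extend $f$ by $f(v_k)=\bar f_k$, and linearly along edges. For $i<j$, the total variation of $f$ along the path between $i$ and $j$ is
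$$\Lambda_{ij}(f)=|\nabla_if|+\sum_{k=i}^{j-1}\frac{|\nabla_kf|}k+|\nabla_jf| .$$
By Cauchy–Schwarz, the square of the middle sum is at most $3i^{-1/2}\sum_{k=i}^{j-1}k^{-1/2}(\nabla_kf)^2$. Locality and $\sum_{i\le k}i^{-1/2}\le2\sqrt k$ now give
$$\sum_{i<j}(Y_{ij}+Y_{ji})\Lambda_{ij}(f)^2\le3(u+6u+u)\mathcal R_1(f).$$
This proves the first claim.

For the second, extend $g$ in the same way, and let $\psi_i=\int_1^ig\,df$ along the tree. A circulation satisfies $\sum Y_{ij}(\psi_i-\psi_j)=0$. Also
$$|g_i(f_i-f_j)-(\psi_i-\psi_j)|=\Big|\int_j^i(g_i-g)\,df\Big|\le\Lambda_{ij}(g)\Lambda_{ij}(f).$$
Sum against $Y$ and apply Cauchy–Schwarz. $\square$

### A.4 Proof of Theorem 1

Work on the events of Lemmas 3 and 4, each taken with $\delta/2$. Put $e_i=\sum_lX_{il}(f_i-f_l)^2$. Then $O_{ij}(f_i-f_j)^2\le2(e_i+e_j)$. Lemmas 4 and 6 give
$$\mathcal R_1(f)\le C\delta^{-2}\sum_{j/4\le i<j}\frac{e_i+e_j}j\le C\delta^{-2}\sum_ie_i=2C\delta^{-2}\mathcal E(f).\tag{7}$$
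In the free model, $X$ is a $2u$-local circulation, and Lemma 7 finishes the proof.

In the matched model, we replace the flow at state $1$ by a deterministic star. For $j\ge2$, set $h_j=d_j$ if $j<m$ and $h_j=0$ if $j>m$. Choose $h_m\in(0,d_m]$ so that $\sum h_j=d_1$. Let $\mathcal H(f)=\sum h_j(f_j-f_1)^2$. Then
$$\mathcal H\le\mathcal R_m,\qquad\mathcal R_1\le2\mathcal R_m,\qquad\mathcal R_m\le\mathcal H+3\mathcal R_1.\tag{8}$$
The first inequality is clear. For the second, (6) gives $\sum_{j\le k}(\nabla_jf)^2\le2\sum_{j\le k}(f_j-f_1)^2$ for each $k\le m$, and we sum by parts. For the third, (6) gives $d_m(f_m-f_1)^2\le2\mathcal R_1(f)$.

The vectors $(h_i-X_{1i})_+$ and $(X_{1j}-h_j)_+$ have equal mass and disjoint supports. These supports lie in $\{2,\dots,m\}$ and $\{m,\dots,n\}$ respectively. Let $W_{ij}$ be any coupling of the two vectors. It is supported on $2\le i<j$, and its column sums are at most $d_j$. For $2\le i\le k$,
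$$\sum_{j>k}W_{ij}\le\min\{d_i-X_{1i},\,X_{1,>k}\}\le ud_k .$$
So $W$ is $u$-local. Define $W'$ in the same way from $X^\top$.

*Lower bound.* Transporting $h$ along $W$ and using Lemma 7,
$$\mathcal H(f)\le2\sum_jX_{1j}(f_j-f_1)^2+2\sum W_{ij}(f_i-f_j)^2\le4\mathcal E(f)+48u\mathcal R_1(f).$$
With (7) and (8), this gives $\mathcal R_m\le Cu\delta^{-2}\mathcal E\le K\mathcal E$.

*Upper bound.* Let $X^\circ$ be $X$ with its first row and column set to zero. The matrix $Y=X^\circ+W+W'^\top$ is $4u$-local. Writing $[ij]$ for a matrix unit,
$$X=Y+\sum h_j([1j]+[j1])+\sum W_{ij}([1j]-[1i]-[ij])+\sum W'_{ij}([j1]-[ji]-[i1]).$$
The matrix $X$ and the three sums are circulations, so $Y$ is one too. Expanding,
$$\begin{aligned}\mathcal B(g,f)={}&\sum Y_{ij}g_i(f_i-f_j)+\sum h_j(g_j-g_1)(f_j-f_1)\\&+\sum W_{ij}(g_1-g_i)(f_i-f_j)+\sum W'_{ij}(g_j-g_i)(f_i-f_1).\end{aligned}$$
The row sums of $W$ and $W'$ are at most $h_i$. By Lemma 7, Cauchy–Schwarz and (8), each of the four terms is at most $Cu\sqrt{\mathcal R_m(g)\mathcal R_m(f)}$ in absolute value. The eigenvalue statement follows from Courant–Fischer. $\square$

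### A.5 Proof of Theorem 2

*(i)* Let $\tau=\sup_f\operatorname{Var}_\nu(f)/\mathcal R_m(f)$. By Theorem 1, it suffices to show $\tau\asymp\tau_*$. For $j\ge2$ we have $\mathcal R_m(\mathbf 1_{\{j\}})\le2d_j$, so $\tau\ge D/2$.

Write $\mathcal R_m(f)=\sum_{j\ge2}d_jy_j^2$, where $y_j$ are the differences in Definition 2, and set $y_1=0$. Together with $f_1$, the $y_j$ with $j\ge2$ are coordinates on $\mathbb R^n$. Put $G_j=\sum_{k<j}y_k/\max(k,m)$. By (6),
$$f_j=f_1+y_j+G_j\mathbf 1_{j>m}.$$
For $j\le m$, Cauchy–Schwarz gives $d_jG_j^2\le\mathcal R_m(f)/m$. Any $w$ with $w_1=0$ satisfies
$$\operatorname{Var}_\nu(w)=\sum_{i<j}\nu_i\nu_j(w_i-w_j)^2\le2D\sum_jd_jw_j^2.\tag{9}$$
It follows that $\operatorname{Var}_\nu(f-G)\le8D\mathcal R_m(f)$. Hence $\tau\asymp D+\tau_{\rm path}$, where $\tau_{\rm path}=\sup\operatorname{Var}_\nu(G)/\sum d_ky_k^2$.

The number $\tau_{\rm path}$ is the Poincaré constant of the path $2,\dots,n$ with resistances $\rho_k=1/(\max(k,m)^2d_k)$ on the edges $(k,k+1)$, and with $\nu_1$ added to the mass of node $2$. The Muckenhoupt criterion (Miclo, 1999) states that this constant is of the order of
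$$\max_{a<b}\nu[1,a]\,\nu[b,n]\sum_{k=a}^{b-1}\rho_k.$$
Its usual form gives the upper bound with one of $a,b$ a median. The lower bound for any $a<b$ follows by testing the function with increments $\rho_k$ between $a$ and $b$. This proves (i).

*(ii)* Let $f$ attain $\tau$, with mean zero and $\|f\|=1$. Let $w$ be the mean-zero solution of $(I-P)w=f$. Then $1=\mathcal B(f,w)\le K\sqrt{\mathcal R_m(w)/\tau}$, so
$$\|w\|\ge\langle w,f\rangle=\mathcal E(w)\ge\tau/K^3 .$$
On the other hand, $\|w\|\le\sum_{k\ge0}\|P^k-\Pi\|\le2t_{\rm rel}$. This is the lower bound.

If all holding probabilities are at least $\beta$, expanding $P=\beta I+(1-\beta)Q$ gives $\|f\|^2-\|Pf\|^2\ge2\beta\mathcal E(f)$ for every $f$. In the free model, the proof of (7) also works with $e_i=\sum_lX_{il}(f_i-P^*f(l))^2$, and then $\sum e_i=\|f\|^2-\|P^*f\|^2$. So $1-\|P-\Pi\|^2$ is at least $c_\delta\beta/\tau_*$ in the first case and $c_\delta/\tau_*$ in the second. The upper bounds follow, since $\tau_*\ge D\ge\frac12$.

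*(iii)* Impose the conditions $G_{2^r}=0$ for $1\le r\le\log_2n$. For $2^r\le j<2^{r+1}$, we then have $G_j^2\le2^{-r}\sum_{2^r\le k<j}y_k^2$. So $\sum_jd_jG_j^2\le\mathcal R_m(f)$, and (9) gives $\operatorname{Var}_\nu(f)\le CD\mathcal R_m(f)$. There are at most $\log_2n$ conditions, so Courant–Fischer and Theorem 1 finish the proof. $\square$

## B THE ZIPF SPECTRUM

We prove Theorem 3. Rescale $X$ and $\mathcal R_1$ so that $d_k=1/k$. Put $L=\log n$ and $\mathcal Lf(i)=i\sum_jX_{ij}(f_i-f_j)$, so that $I-P=(1-\beta)\mathcal L$. "In the bulk" means $k\to\infty$ and $n/k\to\infty$.

**Step 1: the order of the rates.** Lemma 2 gives $a_j\ge cj^2$ for $j\ge10$. Hence $\sum_{l\ge2}1/(b+a_l)\le C/\sqrt b$ for $b\ge1$. If $a_1=-b\le-1$, then $a_i\ge b$ for $i\ge2$, and
$$\tfrac1{12}=d_2+d_3+d_4-d_1\le\sum_{i=2}^4(d_i-M_{1i})\le C/\sqrt b .$$
So $a_1\ge-C$. For $j$ above an absolute constant, it follows that $1/j=\sum_lM_{jl}\le C/\sqrt{a_j}$, and thus $a_j\asymp j^2$. For all entries,
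$$(\mathbb EX_{ij}^2)^{1/2}\le C/\max(i,j)^2.\tag{10}$$

**Step 2: in the bulk, $a_k/k^2\to\pi/2$.** By Helly's theorem, pass to a subsequence along which $a_{\lceil kx\rceil}/k^2\to\alpha(x)$ for all $x>0$. The limit is nondecreasing, and $\alpha(x)\asymp x^2$.

Sum the identities $\sum_jM_{ij}=1/i$ over $kx_1<i\le kx_2$, and fix a large $R$. By (10), the columns $j>Rk$ contribute $O(1/R)$. On the other columns $M_{ij}=(1-\ell_{ij})/p_{ij}$, and by Lemma 1(iii) the deficits contribute $O(1/k)$. Letting $k$ and then $R$ tend to infinity, we obtain
$$S(\alpha(x))=\frac1x\quad\text{for almost every }x,\qquad\text{where }S(t)=\int_0^\infty\frac{dy}{t+\alpha(y)} .$$
The function $S$ is continuous, strictly decreasing and of order $t^{-1/2}$. Since $\alpha$ is monotone, the identity holds for every $x$, and $\alpha$ has inverse $N=1/S$. Integration by parts gives
$$N(t)\int_0^\infty \frac{N(s)}{(t+s)^2}\,ds=1.$$

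Write $N(t)=\sqrt{2t/\pi}\,\varphi(\log t)$. Since $\int_0^\infty\sqrt y\,(1+y)^{-2}dy=\pi/2$, the equation becomes
$$\varphi(v)\ \mathbb E\varphi(v+Z)=1,$$
where $Z$ has a positive density on $\mathbb R$. The function $\varphi$ is bounded above and away from zero, so the equation makes it uniformly continuous. It also gives $\sup\varphi\cdot\inf\varphi=1$.

Translates of $\varphi$ along a maximizing sequence have a locally uniform subsequential limit $\tilde\varphi$. This limit solves the same equation and has $\tilde\varphi(0)=\sup\varphi$. Then $\mathbb E\tilde\varphi(Z)=\inf\varphi$, which forces $\tilde\varphi\equiv\inf\varphi$. So $\varphi\equiv1$ and $\alpha(x)=\pi x^2/2$.

In the coordinates $u=\log(i/k)$ and $v=\log(j/k)$, the weights $1/p_{ij}$ therefore converge locally to the measure $du\,dv/(\pi\cosh(u-v))$.

**Step 3: a law of large numbers.** For weights $w_e\ge0$, put $T=\sum w_e/p_e$. Inequality (2) and the definition of $\ell_e$ give
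$$\mathbb E\Big(\sum w_eX_e-T\Big)^2\le\sum(w_e/p_e)^2+2T\sum w_e\ell_e/p_e.\tag{11}$$
Define
$$U_k=k\sum_jX_{kj}\log\frac kj,\qquad V_k=\sum_{j\le k<i}X_{ij}\log\frac kj+\sum_{i\le k<j}X_{ij}\log\frac jk .$$
By (10) and Minkowski's inequality, these sums are bounded in mean square, uniformly in $k$ and $n$. This remains true if the logarithms are squared. The terms with an index outside $[k/R,Rk]$ contribute an amount that tends to zero, uniformly, as $R\to\infty$.

Apply (11) to the remaining terms, treating positive and negative weights separately. For fixed $R$, Lemma 1(iii) makes the right side $O(1/k)$ for $V_k$. For $U_{k'}$ it is $O(1/k)$ on average over $k<k'\le2k$. By Step 2, the limits in the bulk are
$$-\int_{\mathbb R}\frac{v\,dv}{\pi\cosh v}=0\quad\text{for }U,\qquad\int_0^\infty\frac{w^2\,dw}{\pi\cosh w}=\frac{\pi^2}8\quad\text{for }V .$$
Summing over dyadic ranges of $k$,
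$$\sum_{k\le n}\frac1k\,\mathbb E\big[U_k^2+(V_k-\pi^2/8)^2\big]=o(L).\tag{12}$$

**Step 4: approximate eigenfunctions.** Fix $q$. Put $\phi(x)=\cos(\pi qx)$ and $\kappa_q=\pi^4q^2/8$. Let $f=f^{(q)}$ be the vector $\phi(\log j/L)$ minus its $\nu$-mean, which is $O(1/L)$. Define the residuals
$$\zeta_i=\sum_jX_{ij}(f_i-f_j)-\frac{\kappa_q}{L^2}\,\frac{f_i}i .$$
They sum to zero. The circulation $X$ annihilates the increments of $(f_i-f_k)\mathbf 1_{i>k}$, so
$$\sum_{i>k}\sum_jX_{ij}(f_i-f_j)=\sum_{j\le k<i}X_{ij}(f_k-f_j)+\sum_{i\le k<j}X_{ij}(f_j-f_k).$$
Write $\phi_k'=\phi'(\log k/L)$. Comparison with an integral gives
$$\frac{\kappa_q}{L^2}\sum_{i>k}\frac{f_i}i=\frac{\pi^2\phi_k'}{8L}+O(L^{-2}).$$
Taylor's theorem now yields, with errors in root mean square uniformly in $k$,
$$k\zeta_k=\frac{\phi_k'U_k}L+O(L^{-2}),\qquad\sum_{i>k}\zeta_i=\frac{\phi_k'(V_k-\pi^2/8)}L+O(L^{-2}).$$
By (6), every $g$ satisfies
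$$\sum_ig_i\zeta_i=\sum_k\frac{\nabla_kg}k\Big(k\zeta_k+\sum_{i>k}\zeta_i\Big).$$
Cauchy–Schwarz and (12) then give, simultaneously for all $g$,
$$\Big|\sum_ig_i\zeta_i\Big|\le o_p(L^{-1/2})\sqrt{\mathcal R_1(g)}.\tag{13}$$

**Step 5: convergence of the inverse.** Let $\mathcal G=(L^2\mathcal L)^{-1}$ on mean-zero functions. In the present scaling, Section A.5 with $m=1$ and Corollary 1(c) give $\operatorname{Var}_\nu(g)\le CL\mathcal R_1(g)$. Inequality (7) gives $\mathcal R_1(g)\le O_p(L)\langle g,\mathcal Lg\rangle$, uniformly in $g$. Testing with $g=\mathcal Gv$, we obtain for mean-zero $v$:
$$|\langle g,v\rangle|\le\eta\sqrt{L\mathcal R_1(g)}\ \text{ for all }g\quad\Longrightarrow\quad\|\mathcal Gv\|\le O_p(1)\,\eta.\tag{14}$$
By (13), this applies to $v=(L^2\mathcal L-\kappa_q)f^{(q)}$ with $\eta=o_p(1)$. Therefore $\mathcal Gf^{(q)}=\kappa_q^{-1}f^{(q)}+o_p(1)$.

Next, let $v$ be a unit vector orthogonal to $\mathbf 1,f^{(1)},\dots,f^{(Q)}$, and let $L\mathcal R_1(g)=1$. By (6), $g$ is within $C/L$ in $L^2(\nu)$ of the vector $(\bar g_k)_k$. Let $\Gamma$ be the piecewise linear function on $[0,1]$ with $\Gamma(\log k/L)=\bar g_k$. Then
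$$\int_0^1\Gamma'^2\le L\sum_k(\nabla_kg)^2/k=1.$$
So $\Gamma$ is uniformly within $CQ^{-1/2}$ of the partial sum of order $Q$ of its cosine series. Hence (14) applies to $v$ with $\eta=C(Q^{-1/2}+L^{-1})$.

The vectors $\sqrt2f^{(q)}$, $q\le Q$, are asymptotically orthonormal. It follows that $\mathcal G$ is within $O_p(Q^{-1/2})+o_p(1)$, in operator norm, of a self-adjoint operator with nonzero eigenvalues $\kappa_1^{-1}>\dots>\kappa_Q^{-1}$. The $O_p$ factor does not depend on $Q$.

A perturbation of norm $\varepsilon$ keeps every eigenvalue within $\varepsilon$ of the spectrum of a self-adjoint operator. By continuity along the segment joining the two operators, each isolated disc retains its number of eigenvalues. Let $n$ and then $Q$ tend to infinity. The $q$th largest eigenvalue of $\mathcal G$ in modulus then converges in probability to $1/\kappa_q$. With probability tending to one it is alone in a disc symmetric about the real axis, and so it is real. This eigenvalue equals $(1-\beta)/(L^2(1-\lambda_q))$, which proves Theorem 3. $\square$
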